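# Gradient-free distributed resource allocation with feasible perturbations and order-optimal noise gains

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study resource allocation among $N$ agents whose costs are convex and Lipschitz on bounded intervals and can only be measured. Measurements carry an adversarial bias of size at most $\eta$ and zero-mean noise of variance at most $\sigma^2$, and the costs may drift by $\beta$ per step. The agents know these bounds, share a clock, and can compute a network-wide sum in $H$ steps. We give a simultaneous perturbation algorithm with constant parameters that, from any initial state, applies only feasible allocations after $2H$ steps. The expected optimality gap of its iterates contracts by an absolute factor per iteration, down to order $N(\eta+(\sigma^2\beta)^{1/3}+\beta H)$, with a logarithmic factor on the last term only. For fixed costs, a decreasing tolerance gives order $N(\eta+\sigma/\sqrt k)$ at time $k$, plus a transient that decays faster than any power of $k$. The terms in $\eta$ and $\sigma$ are optimal up to absolute constants, and the network term is optimal on rings up to its logarithmic factor.**

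## I. Introduction

In many allocation problems, an agent can learn its cost only by operating at a point and reading a meter. Generators that share a load are an example. Each experiment is then an actual dispatch, so it should respect the capacity limits and the power balance. Meters are imperfect, costs change over time, and faults may reset the state of the controller.

Ramírez-Llanos and Martínez [1] proposed a distributed, constant step-size algorithm for problems with unknown costs. They assume fixed, twice differentiable convex costs with bounded gradients, a unique optimizer, exact measurements, and a weight-balanced, strongly connected digraph. Their Theorem 1 gives convergence in probability to a ball around the optimizer, from any initial allocation, provided an estimator state starts at zero. The theorem quantifies neither the radius nor the speed, and the measured points need not be feasible. Here we determine how small the residual error can be, and we attain it with feasible measurements.

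*Literature review.* Simultaneous perturbation is due to Spall [2]. Initialization-free dispatch is studied in [3] with exact gradients, and allocation with noisy gradients in [4], [5]. For adversarial costs and one-point feedback, the distributed method of [6] has regret $O(k^\theta)$ and constraint violation $O(k^{7/4-\theta})$, with $\theta\in(3/4,5/6]$. The centralized direct search of [7] stays feasible and has regret of order $k^{2/3}$, up to logarithms, for smooth strongly convex costs.

General convex bandit methods [8], [9] treat the total cost as a black box. In dimension $N$ and with unit noise, [9] gives error $N^{3/2}/\sqrt k$ up to logarithms, and the preprint [10] lowers this exponent. The noise in a sum of $N$ independent readings contributes a further factor $\sigma\sqrt N$. The closest sharp result is [11], which attains $1/\sqrt k$ without logarithms for one bounded convex function of one variable, not necessarily Lipschitz, under sub-Gaussian noise. For drifting costs, the exponent $1/3$ appears in [12] for a single decision maker who measures a strongly convex cost.

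*Statement of contributions.* Under Assumptions 1–3 below, Theorem 1 strengthens the guarantee of [1] to a stability estimate whose constants do not depend on the costs, the network, or $N$. It allows nonsmooth and drifting costs, multiple optimizers, unbalanced time-varying digraphs, and biased, noisy measurements. Theorem 2 gives exact convergence for fixed costs and unbiased measurements. Theorem 3 gives lower bounds, and Corollary 1 identifies the tracking error under drift. To our knowledge, these are the first bias and tracking bounds for this problem that are sharp in $N$ and in the noise levels.

These results concern a new algorithm, which needs more coordination than that of [1]: labels, a common clock, and polylogarithmically many exact sums per iteration. Its absolute constants are large and have not been optimized.

Several ingredients are borrowed. Random signs come from [2], and sufficient-decrease tests from direct search [7]. Spending few samples at coarse accuracy levels follows [8], [11]. Halving the size of exchanges is classical in separable allocation [13], and network-wide aggregation inside a price search is used in [14]. The new ingredient is an auction that sizes all $N$ perturbations jointly, keeps them feasible, and avoids a union bound over the agents.

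## II. Preliminaries

### A. Notation and network model

The set of agents is $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. We write $[a]_+=\max\{a,0\}$, use $\circ$ for the entrywise product, and put $|y|=\sum_iy_i$ for $y\ge0$. The symbol $\log$ denotes the base-two logarithm. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 1:** *(Network):* The agents know $N$ and their own labels, and they share a clock. They can perform a *sum*, in which each agent contributes a real number and all agents learn the total within $H\ge1$ steps. •

On a fixed strongly connected digraph, shortest-path trees into and out of one agent give $H$ at most twice the diameter. No trees are needed if, for some known $B$, the union of the communication digraphs over any $B$ consecutive steps is strongly connected. Flooding one number then takes at most $(N-1)B$ steps, so flooding the $N$ numbers in turn gives $H\le N^2B$. In both cases each message is a single real number.

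### B. Convex analysis notions

Let $h:[0,r]\to\mathbb R$ be convex with $h(0)=0$. Then

$$h(\theta a)\le\theta h(a),\qquad\theta\in[0,1],\ a\in[0,r].\tag{1}$$

In particular, $h(a)>0$ implies $h>0$ on $[a,r]$. Moreover,

$$h(s/2)\le\tfrac14h(a)+\tfrac12[h(s)]_+\qquad\text{if }a,s\in[0,r],\ a\le2s.\tag{2}$$

To see this, write $s/2$ as the midpoint of $a/2$ and $s-a/2\in[0,s]$, and apply (1) to both points.

## III. Problem Statement, Solution Approach, and Algorithm

### A. Problem statement and solution approach

Agent $i$ knows its resource $u_i$ and its interval $[\underline p_i,\overline p_i]$. At time $k=0,1,\dots$, the network wishes to minimize $F_k(p)=\sum_if_{i,k}(p_i)$ over

$$\mathcal F=\{p\in\mathbb R^N\mid\underline p\le p\le\overline p,\ \mathbf 1^\top p=\mathbf 1^\top u\}.$$

The *gap* of $p\in\mathcal F$ is $e_k(p)=F_k(p)-\min_{\mathcal F}F_k$. We drop the index $k$ when the costs are fixed.

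**Assumption 2:** *(Costs):* The set $\mathcal F$ is nonempty and $\overline p_i-\underline p_i\le R$. On $[\underline p_i,\overline p_i]$, each $f_{i,k}$ is convex and $M$-Lipschitz, and $|f_{i,k+1}-f_{i,k}|\le\beta$. The bounds $M,R>0$ and $\beta\ge0$ are known. •

In particular, $e_k\le NMR$ on $\mathcal F$.

**Assumption 3:** *(Measurements):* At time $k$, agent $i$ applies one value $x_i(k)$ and reads $f_{i,k}(x_i(k))+b_i(k)+\xi_i(k)$, where $|b_i(k)|\le\eta$. Given everything that precedes the readings at time $k$, the noise $\xi_i(k)$ has mean zero and variance at most $\sigma^2$. The bounds $\eta,\sigma\ge0$ are known. •

The bias may be chosen by an adversary who sees the perturbations. The noise may be correlated across agents.

Each iteration starts from a nominal allocation $p\in\mathcal F$. The agents draw uniform signs $v_i\in\{-1,1\}$, independently of each other and of the past. The signs define two *sides* $\mathcal V_\nu=\{i\mid v_i=\nu\}$, $\nu=\pm1$. Let $r_i$ be the distance from $p_i$ to the end of its interval in direction $v_i$.

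A *trade* is a vector $y\in\prod_i[0,r_i]$ with $v^\top y=0$, and its *volume* is $|y|/2$. Trades form a convex set, and each satisfies $p+v\circ y\in\mathcal F$.

Fix a trade $y$ of volume $S>0$. Let $w\in\prod_i[0,r_i]$ be supported on one side, with $|w|\le S$. Its *completion* $\tilde w$ is the trade that equals $w$ on that side and $(|w|/S)y$ on the other. Thus one side can experiment while the other absorbs the imbalance. The algorithm first finds a trade that is cheap but still large, and then uses it in this way to search for a profitable trade.

### B. Proposed algorithm

The parameters are a tolerance $\varepsilon\in(0,MR]$ and an iteration length $T$. Put

$$\Lambda=\log\frac{NMR}{\varepsilon},\quad K=\lceil\log N\rceil,\quad J=\Big\lceil2\log\frac{MR}{\varepsilon}\Big\rceil,\quad L=2(J+K)+4,$$

$$\tau_m=2^{m/2}\varepsilon,\qquad\delta_m=2^{-14-m/8},\qquad n_m=1+\Big\lfloor\frac{8\sigma^2}{(\delta_m\tau_m)^2}\Big\rfloor.$$

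To *test a trade $y$ at level $m$*, the network applies $p+v\circ y$ for $n_m$ steps and then $p$ for $n_m$ steps. Agent $i$ records $\hat\varphi_i$, its first average reading minus its second. Outside tests, the network applies $p$.

**Algorithm 1.** AUCTION$(y,\Delta,j)$, for a trade $y$ of volume $S>0$. Completions refer to $y$.

1. Test $y$ at level $j$. Let the price $\mu$ be the projection of $\sum_iv_i\hat\varphi_i/(2S)$ onto $[-M,M]$. Put $\pi_i=v_i\mu-\Delta/S$.
2. For each side $\nu$ in turn, set $A_0=\mathcal V_\nu$ and run the stages $\ell=0,\dots,K$:
   - (a) Each $i\in A_\ell$ sets $s_i=\min\{r_i,2^{\ell-K}S\}$. Split $A_\ell$ into two groups of at most $2^{K-\ell}$ agents.
   - (b) For each group, and for $m=L,L-1,\dots,j+\ell$, test at level $m$ the completion of $s$ restricted to the group. After each test, every member with $\hat\varphi_i-\pi_is_i>\tau_m$ halves $s_i$.
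   - (c) Let $s^\nu$ be $s$ restricted to $\mathcal V_\nu$. If $|s^\nu|\ge S$, declare the auction *filled* and return the completion of $Ss^\nu/|s^\nu|$. Otherwise set $A_{\ell+1}=\{i\in A_\ell\mid s_i=2^{\ell-K}S\}$.
3. Declare the auction *unfilled* and return the average of the completions of $s^{+1}/2$ and $s^{-1}/2$.

**Algorithm 2.** One iteration, from any $p\in\mathbb R^N$.

1. *Repair.* Clip each $p_i$ to its interval and compute $G=\sum_i(u_i-p_i)$. If $G\ne0$, add $Ga_i/|a|$ to $p_i$, where $a_i$ is the distance from $p_i$ to the end of its interval in the direction of $G$.
2. *Signs.* Draw $v$ and compute $S=\min_\nu\sum_{i\in\mathcal V_\nu}r_i$. If $S=0$, set $p^+=p$ and go to step 6. Otherwise, scale $r$ on each side to obtain a trade $y$ of volume $S$.
3. *Shaping.* For $j=J,\dots,0$, run AUCTION$(y,0,j)$. Replace $y$ by the output if the auction is filled, and by $y/2$ otherwise.
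4. *Bidding.* For $j=0,\dots,J$, let $z^j$ be the output of AUCTION$(y,2^jN\varepsilon,j)$, stopping after the first unfilled auction. Let $j^*$ be its index, or $J+1$ if there is none. Put $z=(z^{j^*-1}+z^{j^*})/2$, where $z^{-1}=z^{J+1}=0$.
5. *Acceptance.* Test $z$ at level $0$. Set $p^+=p+v\circ z$ if $\sum_i\hat\varphi_i\le-N\varepsilon$, and $p^+=p$ otherwise.
6. When $T$ steps have elapsed since the iteration began, start the next iteration from $p^+$.

Each agent stores a bounded number of scalars, and only $p$ is passed between iterations.

## IV. Stability Analysis

We first analyze a single iteration. The stability theorems follow, and the section ends with the lower bounds.

**Lemma 1:** *(Well-posedness and duration):* Let Assumptions 1 and 2 hold. Algorithm 2 is well defined, and every allocation applied after its repair step is feasible. It schedules at most $C\Lambda^3$ tests and sums, and at most $C(m+1)^2$ of the tests have level $m$. For an absolute constant $C_0\ge1$, steps 1–5 take at most

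$$T(\varepsilon)=\big\lceil C_0(\sigma^2/\varepsilon^2+H\Lambda^3)\big\rceil$$

time steps. •

*Proof.* Since $\mathcal F\neq\emptyset$, we have $|a|\ge|G|$ in the repair step. That step therefore yields $p\in\mathcal F$ after at most two sums.

In an auction, $|A_0|\le2^K$. If stage $\ell$ does not fill the auction, then $|A_{\ell+1}|2^{\ell-K}S<S$. Hence

$$|A_\ell|\le2^{K-\ell+1}\le4N2^{-\ell},\qquad A_{K+1}=\emptyset.\tag{3}$$

So the required split exists, and bisection on the labels finds it with at most $K+1$ sums. The amplitudes in a group total at most $S$. Thus all completions are defined, and only trades are tested or returned.

There are at most $2(J+1)$ auctions, each with at most $1+4(K+1)(L+1)$ tests. Each test needs at most one sum, and each stage needs at most $K+2$ more. A test of level $m$ requires $j+\ell\le m$, which gives the count per level. Finally,

$$n_m\le1+C\sigma^2\varepsilon^{-2}2^{-3m/4},\tag{4}$$

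and $\sum_m(m+1)^22^{-3m/4}$ is finite. ∎

In Lemmas 2–5, Assumptions 1–3 hold and

$$T\ge T(\varepsilon),\qquad\eta+\beta T\le2^{-16}\varepsilon.\tag{5}$$

We write $f_i,F,e$ for the costs and gap at the first step of the iteration, and $p$ for the repaired allocation. Define

$$\varphi_i(a)=f_i(p_i+v_ia)-f_i(p_i),\qquad\Phi(y)=\sum_i\varphi_i(y_i)=F(p+v\circ y)-F(p).$$

**Lemma 2:** *(Accuracy of a test):* In a test of $y$ at level $m$, the error $d_i=\hat\varphi_i-\varphi_i(y_i)$ satisfies $E|d_i|\le\delta_m\tau_m$, conditionally on the past. •

*Proof.* Bias and drift contribute at most $2(\eta+\beta T)\le2^{-15}\varepsilon\le\delta_m\tau_m/2$. The noise terms are martingale differences, so their contribution has second moment at most $2\sigma^2/n_m\le(\delta_m\tau_m/2)^2$. ∎

The next lemma shows that the random signs preserve a quarter of the possible improvement on average.

**Lemma 3:** *(A comparison trade):* There are $\lambda\in\mathbb R$ and a trade $y^*$, depending on $v$, such that $\varphi_i(y_i^*)\le v_i\lambda y_i^*$ for all $i$. Its gain $g=-\Phi(y^*)$ satisfies $0\le g\le NMR$ and $E_v[g]\ge e(p)/4$. •

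*Proof.* Let $p^*$ minimize $F$ over $\mathcal F$. The costs extend to finite convex functions on $\mathbb R$ and the constraints are affine. Hence there is a multiplier $\lambda$ such that each $p_i^*$ minimizes $f_i(x)-\lambda x$ on its interval. Put $q=p^*-p$ and

$$\gamma_i=f_i(p_i)-f_i(p_i^*)+\lambda q_i\ge0,\qquad\text{so that}\quad\sum_i\gamma_i=e(p).$$

If $q=0$, take $y^*=0$. Otherwise, the two sets $I_\nu=\{i\mid\nu q_i>0\}$ have the same mass $Q=\sum_{i\in I_\nu}|q_i|>0$. Let

$$\alpha_\nu=\frac1Q\sum_{i\in I_\nu\cap\mathcal V_\nu}|q_i|\in[0,1].$$

Set $y_i^*=\alpha_{-\nu}|q_i|$ for $i\in I_\nu\cap\mathcal V_\nu$, and $y_i^*=0$ for all other agents. Each side totals $Q\alpha_{+1}\alpha_{-1}$, so $y^*$ is a trade.

For $i\in I_\nu\cap\mathcal V_\nu$, (1) gives $\varphi_i(y_i^*)-v_i\lambda y_i^*\le-\alpha_{-\nu}\gamma_i$. Summing and using $v^\top y^*=0$, we obtain

$$g\ge\sum_\nu\sum_{i\in I_\nu}\mathbb I\{v_i=\nu\}\,\alpha_{-\nu}\,\gamma_i.$$

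In each term, the indicator and $\alpha_{-\nu}$ are independent and both have mean $1/2$. Finally, $g\le e(p)\le NMR$. ∎

Let $S^*$ be the volume of $y^*$. Put $\varrho_j=\sum_{\ell\ge0}\sum_{m\ge j+\ell}\delta_m$, so that

$$\sum_{j\ge0}\varrho_j=2^{-14}(1-2^{-1/8})^{-3}<\tfrac18.\tag{6}$$

**Lemma 4:** *(Outcome of an auction):* Consider a call AUCTION$(y,\Delta,j)$ made by Algorithm 2. Let $S$ be the volume of $y$, let $W=[\Phi(y)]_+$, and let $z$ be the output. Conditionally on the past, there is a random variable $\mathcal E\ge0$ with $E[\mathcal E]\le CN\tau_j$ such that the following hold.

- (a) Always $\Phi(z)\le W/2+\mathcal E$. If the auction is filled, then $z$ has volume $S$ and $\Phi(z)\le W/2+\mathcal E-\Delta$.
- (b) If $\Delta=0$, then outside an event of probability at most $2\varrho_j$, an unfilled auction has $S^*\le4S$.
- (c) Outside an event of probability at most $2\varrho_j$, an unfilled auction has
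$$\Phi(z)\le W/2+\mathcal E-\tfrac1{16}\,[\,g-2\Delta S^*/S\,]_+.$$
- (d) The trade $y'$ used in any scheduled test of level $m$, taken as $0$ if that test is not reached, satisfies $E[\Phi(y')]\le W+CN\tau_m$. •

*Proof.* Put $\psi_i(a)=\varphi_i(a)-\pi_ia$. This function is convex and vanishes at $0$.

*Step 1: completions.* Let $\mu_0=\sum_iv_i\varphi_i(y_i)/(2S)$, which lies in $[-M,M]$. Let $\mathcal E_0=\frac12\sum_i|d_i|$, with the errors of the first test. Then $S|\mu-\mu_0|\le\mathcal E_0$ and $E[\mathcal E_0]\le N\tau_j$.

Let $w$ be supported on $\mathcal V_\nu$, with $\theta=|w|/S\le1$. On that side,

$$\sum_{i\in\mathcal V_\nu}\varphi_i(w_i)=\sum_{i\in\mathcal V_\nu}\psi_i(w_i)+\theta(\nu\mu S-\Delta).$$

By (1), the other side of $\tilde w$ costs at most $\theta\sum_{i\in\mathcal V_{-\nu}}\varphi_i(y_i)=\theta(\Phi(y)/2-\nu\mu_0S)$. Therefore

$$\Phi(\tilde w)\le\sum_{i\in\mathcal V_\nu}\psi_i(w_i)+\theta\,(W/2+\mathcal E_0-\Delta).\tag{7}$$

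*Step 2: the amplitudes are cheap.* For $i\in A_\ell$, let $Z_{i\ell}$ be the sum of $|d_i|/\tau_m$ over the tests of its group in stage $\ell$. By Lemma 2, its mean is at most $1$, given the history before that stage.

At the start of the stage, $s_i\le\min\{R,S\}$. Since $MR\le2^J\varepsilon$ and $\Delta\le2^{J+K}\varepsilon$, we have $\psi_i(s_i)\le2MR+\Delta\le\tau_L$. We claim that after the update at level $m$,

$$\psi_i(s_i)\le\tau_m(1+Z_{i\ell}).\tag{8}$$

If $s_i$ is not halved, then $\psi_i(s_i)\le\tau_m+|d_i|$. If it is halved, then (1) and downward induction give $\psi_i(s_i)\le\frac12\tau_{m+1}(1+Z_{i\ell})$. Both cases imply (8).

Summing over the stages executed on both sides, define

$$\mathcal E=\mathcal E_0+\sum_{\nu,\ell}\ \sum_{i\in A_\ell}\tau_{j+\ell}(1+Z_{i\ell}).$$

By (3), $E[\mathcal E]\le N\tau_j+16N\tau_j\sum_{\ell\ge0}2^{-\ell/2}\le CN\tau_j$. By (8), the final amplitudes on the sides processed satisfy

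$$\sum_i[\psi_i(s_i)]_+\le\mathcal E-\mathcal E_0.\tag{9}$$

For a filled auction, (a) follows from (1), (9), and (7) with $\theta=1$. For an unfilled auction, convexity and (7) give

$$\Phi(z)\le\tfrac12\sum_{i\in\mathcal V}\psi_i(s_i/2)+W/2+\mathcal E_0,\tag{10}$$

and (a) follows from (1) and (9).

Part (d) is clear for the first test. During a group test of level $m\ge j$, each member has $\psi_i(s_i)\le\tau_{m+1}(1+Z_{i\ell})$. Taking expectations in (7) proves (d).

*Step 3: most amplitudes are large enough.* Call $i$ *reliable* if $|d_i|\le\tau_m$ in every group test in which it is a member, where $m$ is the level of the test. We claim that for a reliable agent in an unfilled auction,

$$\psi_i(y_i^*)\le0\quad\Longrightarrow\quad y_i^*\le2s_i.\tag{11}$$

By (3), there is a last stage $\ell\le K$ with $i\in A_\ell$. If no halving occurred in that stage, then $i\notin A_{\ell+1}$ forces $s_i=r_i\ge y_i^*$. Otherwise, the last halving and reliability give $\psi_i(2s_i)>0$, so $\psi_i>0$ on $[2s_i,r_i]$. This proves (11).

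Condition on the history up to the choice of $\mu$. By Lemma 2 and Markov's inequality, each agent is unreliable with probability at most $\varrho_j$. Let $\omega_i\ge0$ be any weights determined by that history. By Markov's inequality again, the reliable agents carry at least half of the total weight, except with probability at most $2\varrho_j$.

For (b), choose $\nu$ with $\nu(\mu-\lambda)\ge0$. Take $\omega_i=y_i^*$ on $\mathcal V_\nu$ and $\omega_i=0$ elsewhere. By Lemma 3, $\psi_i(y_i^*)\le0$ on $\mathcal V_\nu$. Outside the exceptional event, (11) gives $S>|s^\nu|\ge S^*/4$.

For (c), take $\omega_i=[-\psi_i(y_i^*)]_+$. Since $v^\top y^*=0$ and $|y^*|=2S^*$, we have $\sum_i\omega_i\ge[g-2\Delta S^*/S]_+$. By (1), every agent has $\psi_i(s_i/2)\le\frac12[\psi_i(s_i)]_+$. By (2) and (11), this bound improves by $\omega_i/4$ for a reliable agent. Substituting in (10) and using (9) proves (c). ∎

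**Lemma 5:** *(Contraction in one iteration):* Conditionally on the history before the signs are drawn,

$$E[e(p^+)]\le(1-2^{-10})\,e(p)+CN\varepsilon.\tag{12}$$

Moreover, summing over the time steps of the iteration that follow the repair,

$$E\sum_k\big(F(x(k))-F(p)\big)\le CN\big(\sigma^2/\varepsilon+MR\Lambda^3\big).\tag{13}$$

•

*Proof.* Condition also on $v$. If the initial volume is zero, then $g=0$ and nothing is tested, so (15) below holds with $z=0$. Assume that the initial volume is positive.

Let $\mathcal G$ be the event that no shaping auction meets the exception in Lemma 4(b) and no bidding auction meets the exception in Lemma 4(c). By (6), $\mathbb P(\mathcal G)\ge1/2$.

*Shaping.* Let $W_j=[\Phi(y)]_+$ before shaping auction $j$, and let $W_{-1}$ be the final value. We have $W_J\le NMR\le N\tau_J$. By Lemma 4(a) in the filled case and (1) in the unfilled case,

$$E[W_{j-1}]\le\tfrac12E[W_j]+CN\tau_j.$$

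Since $\tau_{j-1}=\tau_j/\sqrt2$, induction gives

$$E[W_j]\le CN\tau_j,\qquad-1\le j\le J.\tag{14}$$

The initial volume is at least $S^*$. The volume changes only after an unfilled auction, when it is halved. So on $\mathcal G$ the final volume $S$ satisfies $S^*\le8S$.

*Bidding.* Put $D=2^{j^*-1}N\varepsilon$, and let $\mathcal E'$ be the sum of the variables $\mathcal E$ over the bidding auctions executed. Auction $j^*-1$ is filled and has $\Delta=D$. Auction $j^*$ is unfilled and has $\Delta=2D$. Lemma 4 and convexity give

$$2\Phi(z)\le W_{-1}+N\varepsilon+\mathcal E'-D-\tfrac1{16}\,\mathbb I_{\mathcal G}\,[g-32D]_+.$$

This also covers the two extreme cases. If $j^*=0$, then $D\le N\varepsilon$. If $j^*=J+1$, then $D\ge NMR\ge g$.

Since $D/2+\frac1{16}[g-32D]_+\ge g/64$, we obtain

$$2\Phi(z)\le W_{-1}+N\varepsilon+(\mathcal E'-D/2)-\mathbb I_{\mathcal G}\,g/64.$$

Whether auction $j$ is executed is decided before it starts. Hence

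$$E[\mathcal E']\le CN\,E\sum_{j\le j^*}\tau_j\le CN\varepsilon\,E[2^{j^*/2}].$$

The quantity $C2^{j/2}-2^{j-2}$ is bounded above uniformly in $j$, so $E[\mathcal E'-D/2]\le CN\varepsilon$. Together with (14), this yields

$$E[\Phi(z)\mid v]\le CN\varepsilon-g/256.\tag{15}$$

*Acceptance.* Whether or not $z$ is accepted, $F(p^+)-F(p)\le\Phi(z)+N\varepsilon+\sum_i|d_i|$, with the errors of the last test. Averaging (15) over $v$ and using Lemmas 2 and 3 proves (12).

*Cost of the tests.* By Lemma 4(d), (14) and (15), the trade $y'$ in any scheduled test of level $m$ has $E[\Phi(y')]\le CN\tau_m$. Also $\Phi(y')\le NMR$. By (4), this test contributes at most $NMR+CN\sigma^2\varepsilon^{-1}2^{-m/4}$ to the left side of (13). Summing with the counts of Lemma 1 proves (13). ∎

For $t=0,1,\dots$, let $p_t$ be the nominal allocation after the repair step of iteration $t$. Write $p(k)=p_t$ when time $k$ belongs to that iteration.

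**Theorem 1:** *(Stability with constant parameters):* Let Assumptions 1–3 hold, and let $\varepsilon\in(0,MR]$ and $T$ satisfy (5). From any initial state, Algorithm 2 has the following properties.

- (i) The applied allocation $x(k)$ belongs to $\mathcal F$ for every $k\ge2H$.
- (ii) For every time $k$ in iteration $t$,
$$E[e_k(p(k))]\le N\big(MR\,(1-2^{-10})^t+C\varepsilon\big).$$
- (iii) For $t\ge1$, the average of $E[e_k(x(k))]$ over iteration $t$ obeys the same bound, with the additional term $CNMR\Lambda^3/T$.
- (iv) If $\sigma=\beta=0$, then almost surely $e(p_t)$ is nonincreasing and $\lim_te(p_t)\le CN\varepsilon$. •

*Proof.* Part (i) follows from Lemma 1, because the repair step leaves feasible points unchanged.

If $|k-k'|\le T$, then $|e_k-e_{k'}|\le2N\beta T\le N\varepsilon$ on $\mathcal F$. By (12), the numbers $a_t=E[e_{tT}(p_t)]$ therefore satisfy

$$a_{t+1}\le(1-2^{-10})a_t+CN\varepsilon,\qquad a_0\le NMR.$$

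This gives (ii). Dividing (13) by $T\ge\sigma^2/\varepsilon^2$ gives (iii).

In case (iv), every test has $|d_i|\le2\eta\le\varepsilon$, so an accepted trade has $\Phi(z)\le0$. The decrements $e(p_t)-e(p_{t+1})$ are thus nonnegative. By (12), their conditional means are at least $[2^{-10}e(p_t)-CN\varepsilon]_+$. Hence

$$E\sum_t[2^{-10}e(p_t)-CN\varepsilon]_+\le NMR,$$

and the summands tend to zero almost surely. ∎

**Remark 1:** *(Comparison with [1]):* The setting of [1] has $\eta=\sigma=\beta=0$, so every $\varepsilon\in(0,MR]$ is allowed. By compactness, the set $\{p\in\mathcal F\mid e(p)\le CN\varepsilon\}$ shrinks to the set of optimizers as $\varepsilon\to0$. Part (iv) therefore gives almost sure convergence to an arbitrarily small neighborhood of that set. After any temporary corruption of messages or variables that leaves the clock intact, Theorem 1 applies again from the next iteration. •

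**Theorem 2:** *(Convergence with decreasing tolerance):* Let Assumptions 1–3 hold with $\beta=0$ and $2^{16}\eta\le MR$. Put $\rho=1-2^{-11}$. In iteration $t$, use $\varepsilon_t=\max\{MR\rho^t,2^{16}\eta\}$ and $T=T(\varepsilon_t)$. Then, from any initial state, $x(k)\in\mathcal F$ for $k\ge2H$, and for all $k\ge1$,

$$E[e(p(k))]\le CN\left(\eta+\frac{\sigma}{\sqrt k}+MR\exp\Big(-c\Big(\frac{k}{H\log^3N}\Big)^{1/4}\Big)\right).$$

If $\eta=0$, the distance from $p(k)$ to the set of optimizers tends to zero almost surely. •

*Proof.* Feasibility follows as in Theorem 1. Condition (5) holds in every iteration, and $\varepsilon_{t+1}\ge\rho\varepsilon_t$. Since $\rho-(1-2^{-10})=2^{-11}$, induction with (12) gives $E[e(p_t)]\le CN\varepsilon_t$.

In iteration $t$ we have $\Lambda\le(t+1)\log N$. If time $k$ belongs to that iteration, summing the iteration lengths gives

$$k\le\frac{C\sigma^2}{(MR\rho^t)^2}+CH(t+1)^4\log^3N.$$

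One of the two terms is at least $k/2$. In the first case, $MR\rho^t\le C\sigma/\sqrt k$. In the second, $t+1\ge c(k/(H\log^3N))^{1/4}$. Either case yields the stated bound.

If $\eta=0$, then $\sum_tE[e(p_t)]<\infty$, so $e(p_t)\to0$ almost surely. Compactness of $\mathcal F$ completes the proof. ∎

The lower bounds use Assouad's method, as in [15], with a drifting perturbation in the spirit of [12].

**Theorem 3:** *(Lower bounds):* Let all intervals be $[-R/2,R/2]$ and let $u=0$. Consider any randomized algorithm that takes one reading per agent and step, anywhere in the intervals. Suppose that at time $k\ge1$ it outputs $\hat p\in\mathcal F$ from the earlier readings. Each of the following bounds holds on some instance that satisfies Assumptions 2 and 3.

- (i) With fixed costs, $E[e(\hat p)]\ge cN\min\{MR,\ \eta+\sigma/\sqrt k\}$.
- (ii) With drifting costs, $E[e_k(\hat p)]\ge cN\min\{MR,\ (\sigma^2\beta)^{1/3}\}$.
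- (iii) Suppose that $N\ge4$ agents form a ring, information travels one hop per step, and agent $i$ outputs $\hat p_i$. Then $E[e_k(\hat p)]\ge cN\min\{MR,\ \beta N\}$.

Parts (i) and (ii) hold even for centralized algorithms and for smooth costs with second derivatives in $[M/(2R),3M/(2R)]$. •

*Proof.* Fix $0<\kappa\le MR/2$; a choice $\kappa=0$ below corresponds to a trivial bound. For fixed costs, put $\kappa_l=\kappa$ at all times $l$. For drifting costs, put $\kappa_l=[\kappa-\beta[k-l]_+]_+$.

*Parts (i) and (ii).* Let $d=\sqrt{2R\kappa/M}\le R$ and

$$h_{\theta,l}(x)=\kappa(x/d)^2+\theta\kappa_l\sin(x/d),\qquad\theta\in\{-1,0,1\}.$$

Since $\kappa/d^2=M/(2R)$, these functions have the stated curvature and are $M$-Lipschitz on the interval. They also obey the drift bound.

Form $\lfloor N/2\rfloor$ pairs of agents, each with an independent uniform sign $\theta$. Give the members of a pair the costs $h_{\theta,l}$ and $h_{-\theta,l}$. An unpaired agent gets $h_{0,l}$. The individual minimizers sum to zero, so the gap is the sum of the individual excess costs.

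We have $h_{1,k}+h_{-1,k}\ge0$ and $\min h_{\pm1,k}\le\kappa(\frac14-\sin\frac12)<-\kappa/5$. At any point, an agent's excess costs under the two signs therefore add up to at least $2\kappa/5$. Suppose that flipping the sign of one pair changes the law of the history by at most $1/2$ in total variation. Then each pair has mean excess cost at least $\kappa/10$, and some choice of signs gives

$$E[e_k(\hat p)]\ge\lfloor N/2\rfloor\kappa/10.$$

It remains to check the total variation condition. If $\kappa\le\eta$, the bias can cancel the sine term, and the two laws coincide. Alternatively, take zero bias and independent $\mathcal N(0,\sigma^2)$ noise. Let $n$ be the number of times $l<k$ with $\kappa_l>0$. By the chain rule, the relative entropy of the two laws is at most $4n\kappa^2/\sigma^2$, and by Pinsker's inequality a bound of $1/4$ suffices.

For fixed costs, $n=k$, which allows $\kappa\le\sigma/(4\sqrt k)$. For drifting costs, $n\le\kappa/\beta$, which allows $\kappa\le(\sigma^2\beta/16)^{1/3}$. Taking the largest allowed $\kappa$ proves (i) and (ii).

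*Part (iii).* Let $a=\lfloor N/4\rfloor$ and $\kappa=\min\{MR/2,\beta a\}$. Choose two arcs $A$ and $B$ of $a$ agents each, more than $a$ hops apart, and one uniform sign $\theta$. Give cost $2\theta\kappa_lx/R$ to the agents in $A$, cost $0$ to those in $B$, and cost $M|x|$ to the rest. Let the readings be exact.

The costs do not depend on $\theta$ at times $l\le k-a$. Hence the outputs of $B$ are independent of $\theta$. Feasibility and $2\kappa/R\le M$ give

$$F_k(\hat p)\ge-\frac{2\theta\kappa}{R}\sum_{i\in B}\hat p_i,$$

and the right side has mean zero. Moving $A$ and $B$ to opposite ends of their intervals shows that $\min_{\mathcal F}F_k\le-a\kappa$. So one of the two signs gives $E[e_k(\hat p)]\ge a\kappa$. ∎

## V. Application: Economic Dispatch with Drifting Costs

Let $p_i$ be the output of generator $i$ and $u_i$ its constant local load. Fuel prices and ambient conditions slowly change the generation costs, which are observed only through meters. Tracking a moving optimum is one of the reasons given in [1] for using a constant step-size. Theorem 1 shows how to choose the corresponding parameter here.

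**Corollary 1:** *(Tracking error):* Let Assumptions 1–3 hold with $\beta>0$. For a sufficiently large absolute constant $C_1$, put

$$\varepsilon=C_1\Big(\eta+(\sigma^2\beta)^{1/3}+\beta H\log^3\big(2+NMR/\beta\big)\Big).$$

Suppose that $\varepsilon\le MR$, and take $T=T(\varepsilon)$. From any initial state, $E[e_k(p(k))]\le CN\varepsilon$ throughout every iteration $t\ge1+2^{10}\ln(MR/\varepsilon)$. If also $MR\Lambda^3\varepsilon\le\sigma^2$, the same bound holds for the applied dispatch $x(k)$, averaged over such an iteration. •

*Proof.* Since $\varepsilon\ge\beta$, we have $\Lambda\le\log(2+NMR/\beta)$. Therefore

$$\eta+\beta T\le\varepsilon/C_1+2C_0\big(\varepsilon/C_1^3+\varepsilon/C_1\big),$$

so (5) holds for large $C_1$. Now apply parts (ii) and (iii) of Theorem 1, using $T\ge\sigma^2/\varepsilon^2$ for the latter. ∎

If the formula gives $\varepsilon>MR$, every feasible dispatch already has gap at most $N\varepsilon$.

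For fixed $\sigma>0$, the network term becomes negligible as $\beta\to0$. By Theorem 3, the best possible worst-case tracking error is then of exact order

$$N\min\{MR,\ \eta+(\sigma^2\beta)^{1/3}\}$$

on every network that satisfies Assumption 1. On a ring one can take $H\le2N$, and Theorem 3(iii) shows that the network term is also necessary, up to its logarithmic factor.

## VI. Conclusions

For convex Lipschitz costs and networks that can compute exact sums, we have given a gradient-free algorithm that recovers from any initial state and then measures only at feasible allocations. Its error terms due to bias and noise, with or without drift, match centralized lower bounds up to absolute constants.

We have not shown that the transient in Theorem 2 or the logarithmic factor in Corollary 1 is optimal. It also remains open whether the same guarantees are possible with one neighbor exchange per update, or without known bounds on the disturbances.
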